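\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mL}{{\mathcal L}}
\newcommand{\mM}{{\mathcal M}}
\newcommand{\mN}{{\mathcal N}}
\newcommand{\mF}{{\mathcal F}}
\newcommand{\mO}{{\mathcal O}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mY}{{\mathcal Y}}
\newcommand{\hull}{\langle\mS\rangle}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}

\title{Large deviations of continuous-time FIFO networks\\ under Proportional Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proportional Scheduler is maximum stable for multi-hop FIFO switch networks, but its stationary distribution is unknown. Walton derived an entropy rate function for the explicitly solvable Store-Forward network and conjectured that it also governs the Proportional Scheduler.

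We prove this conjecture in continuous time, with Poisson arrivals and exponential service. The large deviations principle describes both the lengths of the queues and the mix of routes along them. It holds for every scheduling polytope, every set of fixed loop-free routes, every subcritical load and every allocation that is asymptotically proportional fair. From it we obtain exact tail exponents for the backlog of each queue and each route, independence on the large deviations scale of queues that share no resource pool, and bounds on the exponent of end-to-end delay that agree in heavy traffic. We also identify how large backlogs form.

In slotted time the conjectured equality fails, even for one queue. There we prove the upper bound with the rate function divided by $K$, where $K$ bounds the number of packets that one independently operating switch serves in a slot.
\end{abstract}

\section{Introduction}

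In a switch network only certain combinations of queues can be served together. Wireless networks and networks of input-queued switches are the usual examples. When packets make several hops, the BackPressure policy of Tassiulas and Ephremides \cite{TE92} is stable at every feasible load, but it has to sort packets by route or destination. The Proportional Scheduler \cite{Wa14a} uses queue lengths alone. Bramson, D'Auria and Walton proved that it is maximum stable with first-in first-out (FIFO) queues \cite{BDW17}, and that MaxWeight, which uses the same information, is not \cite{BDW21}.

Stability does not tell us how often a buffer overflows or a packet is late. To approach such questions, Walton \cite{Wa14b} studied FIFO networks under the Store-Forward allocation of Bonald and Prouti\`ere \cite{BP04}. This allocation is close to proportional fairness when queues are long \cite{Wa09}, and its stationary distribution is explicit. From that distribution he derived a rate function, and he conjectured that the Proportional Scheduler has the same one. He also conjectured that the independence of non-interfering queues under Store-Forward carries over in congested regimes, among them large deviations. The aim of this article is to settle these two large deviations conjectures.

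The closest earlier results concern bandwidth sharing networks, which have no FIFO routing. Massouli\'e \cite{Ma07} found the rate function of a reversible modification of proportional fairness and conjectured that proportional fairness shares it. Jonckheere and L\'opez \cite{JL14} proved this for Markovian networks, and for monotone networks with general file sizes, by comparison with a reversible allocation. Product forms in heavy traffic are obtained in \cite{KKLW09,VZZ14}. For FIFO networks, Walton's rate function combines the Lyapunov functions of Bramson \cite{Br96} and Massouli\'e \cite{Ma07}, and it is used in \cite{BDW17} to prove fluid stability.

Two difficulties stand between fluid stability and large deviations. First, while one queue grows, its traffic passes through other queues that stay short. The service rates of short queues need not be close to those of Store-Forward, and there is no reason for their output to be Poisson. Second, a FIFO queue records the order of its arrivals. The scaled state is thus infinite dimensional, and an error in it cannot be repaired by a few extra transitions.

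Our proof makes no comparison with Store-Forward. It rests on an identity between the cost of a path and the cost of its time reversal. For the lower bound we construct a nearly optimal path backwards from its endpoint. The path has finitely many linear pieces, and along each piece the short queues can be left to themselves. Time reversal is a classical tool for rare events in queues \cite{Ke79,SW93}. Here it is applied to scaled paths, since the reversal of the Markov chain itself is unknown. The passage from paths to stationary distributions follows Freidlin and Wentzell \cite{FW}.\\

\noindent\emph{Outline of Results}\\
Throughout, arrivals are Poisson, routes are fixed and visit distinct queues, and the load is subcritical. Theorem \ref{thm:ldp} proves the conjectured large deviations principle in continuous time with exponential service, which is the setting of the Store-Forward network. In the same setting, Corollary \ref{cor:prod} gives tail exponents and product form, Corollary \ref{cor:delay} bounds the tail of route delay, and Theorem \ref{thm:path} describes how congestion builds up.

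The scheduler in \cite{Wa14b} is defined in slotted time. Theorem \ref{thm:slot} gives an upper bound for it, with a loss factor that depends only on the size of the individual switches. Remark \ref{rem:slot} shows that the conjectured equality is false in slotted time.

\section{Queueing Network Notation}

Let $\mJ$ be a finite set of queues and $\mL$ a finite set of resource pools. The feasible service rates form the polytope
\[
\hull=\Big\{s\in\bR_+^\mJ:\ \sum_{j}A_{lj}s_j\le 1,\ l\in\mL\Big\},
\]
where $A$ is any non-negative matrix with no zero row or column. The convex hull of a finite monotone set of schedules $\mS$, in which every queue can be served, has this form. Queue $j$ belongs to pool $l$ if $A_{lj}>0$. We write $s_{\max}$ for the largest coordinate of a point of $\hull$, and $|\cdot|$ for the $\ell^1$ norm.

A route $r$ in the finite set $\mR$ is a sequence of distinct queues, and has arrival rate $a_r>0$. Every queue lies on some route. A class is a pair $k=(j,r)$ with $j\in r$. For this class we write $k\in j$, $a_k=a_r$ and $A_{lk}=A_{lj}$, and $\mK$ is the set of classes. A quantity indexed by classes is indexed by queues through summation over $k\in j$. In particular $a_j=\sum_{k\in j}a_k$. The load on pool $l$ is $a_l=\sum_jA_{lj}a_j$, and we always assume
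\[
\rho:=\max_l a_l<1 .
\]

A state $x$ lists the classes of the packets in each queue, in order. A \emph{profile} is a family $y=(\Gamma_k:k\in\mK)$ of non-decreasing functions $\Gamma_k:\bR_+\to\bR_+$ such that
\[
\sum_{k\in j}\Gamma_k(u)=u\wedge Q_j
\]
for some $Q\in\bR_+^\mJ$. Thus $\Gamma_k(u)$ is the amount of class $k$ among the first $u$ units of its queue, and $Q_k=\Gamma_k(\infty)$ is the backlog of class $k$. The space $\mY$ of profiles carries the supremum distance. Each $\Gamma_k$ is $1$-Lipschitz, so the sets $\{|Q|\le R\}$ are compact. A state $x$ gives a profile by linear interpolation, and $x/N$ denotes the scaled profile $u\mapsto\Gamma_k(Nu)/N$.

\section{The Proportional Networks}

We define the allocations and Markov chains that we study, then the conjectured rate function, and then the paths used in its analysis.

\subsection{Proportional Fairness}

For $q\in\bR_+^\mJ$, the proportional fair optimization \cite{Ke97} is
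\[
\psi(q)=\max_{s\in\hull}\sum_{j:q_j>0}q_j\log s_j .
\]
Let $\sigma(q)$ be the maximizer that vanishes where $q$ does. Its optimality condition is
\begin{equation}\label{foc}
\sum_{j:q_j>0}q_j\Big(\frac{s_j}{\sigma_j(q)}-1\Big)\le0,\qquad s\in\hull .
\end{equation}
Taking $s$ on a coordinate axis gives a constant $c_0>0$ with
\begin{equation}\label{minrate}
\sigma_j(q)\ge c_0\,q_j/|q| .
\end{equation}

We also need the optimization faced by a set of queues $Z\subset\mJ$ that is left with pool capacities $b\in\bR_+^\mL$. Put
\[
C_Z(b)=\Big\{s\in\bR_+^Z:\sum_{j\in Z}A_{lj}s_j\le b_l,\ l\in\mL\Big\},
\]
and call $j$ \emph{blocked} if $s_j=0$ throughout this set. For $z\in\bR_+^Z$, let $M(z,b)$ be the set of maximizers over $C_Z(b)$ of $\sum z_j\log s_j$, where the sum runs over unblocked $j$ with $z_j>0$. Observe that
\begin{equation}\label{consistent}
\sigma_Z(q)\in M(q_Z,b)\quad\text{when}\quad b_l=1-\sum_{j\notin Z}A_{lj}\sigma_j(q).
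\end{equation}

\begin{lemma}\label{lem:pf}
(a) The map $M(\cdot,b)$ has non-empty convex values and a closed graph. The function $\sigma_j$ is continuous wherever $q_j>0$. The function $\psi$ is continuous, and on each relatively open face of the orthant it is $C^1$ with $\partial_j\psi=\log\sigma_j$.

(b) There is a constant $\kappa$, depending only on $A$, such that $|s_j-s'_j|\le\kappa|b-b'|$ whenever $s\in M(z,b)$, $s'\in M(z,b')$ and $z_j>0$.
\end{lemma}

The proof is in the Appendix. What matters in (b) is that $\kappa$ does not depend on the weights $z$.

\subsection{Continuous and Slotted Time}

An \emph{allocation} assigns to each state $x$ a vector $s(x)\in\hull$ that vanishes at empty queues and is non-zero unless the network is empty. It is \emph{asymptotically proportional} if
\begin{equation}\label{AP}
s_j(x^N)\to\sigma_j(q)\quad\text{whenever}\quad \frac{Q(x^N)}{N}\to q,\ \ q_j>0 .
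\end{equation}
The Proportional Scheduler is the case $s(x)=\sigma(Q(x))$, which satisfies \eqref{AP} by Lemma \ref{lem:pf}. Condition \eqref{AP} leaves open how the short queues share the remaining capacity.

In the \emph{continuous-time network}, packets arrive on the routes as independent Poisson processes of rates $a_r$. The packet at the front of queue $j$ is served at rate $s_j(x)$. It then joins the back of the next queue on its route, or leaves.

In the \emph{slotted network}, the numbers of arrivals in a slot are independent Poisson variables with means $a_r$. The queues are partitioned into switches. Given the state $x$, the switches choose independently how many packets to serve from the front of each of their queues. Each switch serves at most $K\ge1$ packets, and the mean number served from queue $j$ is $s_j(x)$. Simultaneous arrivals at a queue are ordered by any fixed rule.

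The slotted Proportional Scheduler of \cite{Wa14b} draws a schedule with mean $\sigma(Q)$ and serves as much of it as is present. It is of the above form and satisfies \eqref{AP}. One may always regard the whole network as a single switch. A network of independently operating $n\times n$ input-queued switches has $K=n$.

In both models $X(t)$ denotes the Markov chain, and the empty state can be reached from every state. We put $K=1$ in continuous time.

\subsection{Store-Forward and the Rate Function}

The rate function derived from the Store-Forward network in \cite[Section IV-D]{Wa14b} is
\begin{equation}\label{H}
H(y)=\psi(Q)+\sum_{k\in\mK}\int_0^\infty\Gamma_k'(u)\log\frac{\Gamma_k'(u)}{a_k}\,du ,
\end{equation}
with $0\log0=0$. It is lower semicontinuous, because the integrand is convex. By Jensen's inequality, its minimum over profiles with queue lengths $q$ is attained at the constant mix $\Gamma_k'=a_k/a_j$, and equals
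\[
I(q)=\psi(q)-\sum_jq_j\log a_j .
\]
Since $(a_j/\rho:j\in\mJ)\in\hull$, there is a constant $c_1$ with
\begin{equation}\label{Hsize}
|Q|\log(1/\rho)\le H(y)\le c_1|Q| .
\end{equation}
In particular $H$ has compact level sets.

\subsection{Flow Paths and Time Reversal}

A \emph{flow path} on $[0,T]$ is a continuous path $\omega=(y,E,D,S)$ with the following properties. The component $y(t)$ is a profile. The external arrivals $E_r$, departures $D_k$ and offered service $S_j$ are non-decreasing and start at zero. Let $U_k$ be the inflow to class $k$, which is $E_r$ for the first class on route $r$ and the departure process of the preceding class otherwise. Let $F_r$ be the departure process of the last class on route $r$. We require $Q_j(t)=Q_j(0)+U_j(t)-D_j(t)$. We also require the FIFO equations: there are non-decreasing functions $G_k\ge0$ with $\sum_{k\in j}G_k(u)=u$ such that, for $k\in j$,
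\begin{equation}\label{fifo}
\begin{aligned}
D_k(t)&=G_k(D_j(t)),\\
Q_k(0)+U_k(t)&=G_k(Q_j(0)+U_j(t)),\\
\Gamma_k(t,u)&=G_k(D_j(t)+u\wedge Q_j(t))-D_k(t).
\end{aligned}
\end{equation}
Finally, $S$ is Lipschitz and, almost everywhere,
\begin{equation}\label{service}
\dot S\in\hull,\qquad \dot S_j=\sigma_j(Q)\ \text{ when }Q_j>0 .
\end{equation}

Let $g(u,v)=u\log(u/v)-u+v$, with $g(0,v)=v$ and $g(u,0)=\infty$ for $u>0$. The \emph{cost} and the \emph{reverse cost} of an absolutely continuous flow path are
\begin{align*}
\Lambda&=\int_0^T\Big[\sum_rg(\dot E_r,a_r)+\sum_jg(\dot D_j,\dot S_j)\Big]dt,\\
\Lambda^*&=\int_0^T\Big[\sum_rg(\dot F_r,a_r)+\sum_jg(\dot U_j,\dot S_j)\Big]dt .
\end{align*}
Both are infinite for every other path. A flow path of cost zero is a \emph{fluid solution}.

The \emph{reversed network} has the same polytope and arrival rates, with every route traversed backwards. It has the same loads, so everything proved for the original network applies to it. If we run a flow path backwards in time and read each queue from back to front, we obtain a flow path of the reversed network. This operation exchanges $E$ with $F$ and $U$ with $D$. Hence it exchanges $\Lambda$ with $\Lambda^*$. It leaves $H$ unchanged.

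The scaled sample path $\omega^N$ consists of $X(Nt)/N$, the arrival and departure counts up to time $Nt$ divided by $N$, and $S(t)=N^{-1}\int_0^{Nt}s(X(u))\,du$. Paths are compared in the supremum distance.

\section{Large Deviations for Proportional Networks}

In this section the allocation is asymptotically proportional. Sections \ref{sec:stat} to \ref{sec:path} concern the continuous-time network, and Section \ref{sec:slot} the slotted one. The theorems are proven in Sections \ref{sec:upper} and \ref{sec:lower}.

\subsection{Stationary Distribution}\label{sec:stat}

\begin{theorem}\label{thm:ldp}
Let $\rho<1$. Under any asymptotically proportional allocation, and in particular under the Proportional Scheduler, the continuous-time FIFO network has a unique stationary distribution $\pi$. For every closed $\mF\subset\mY$ and open $\mO\subset\mY$,
\begin{align*}
\limsup_{N\to\infty}\frac1N\log\pi(X/N\in\mF)&\le-\inf_{\mF}H,\\
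\liminf_{N\to\infty}\frac1N\log\pi(X/N\in\mO)&\ge-\inf_{\mO}H .
\end{align*}
\end{theorem}

By the contraction principle, $Q/N$ satisfies a large deviations principle with rate function $I$. This depends on the routes only through the loads $a_j$. In the interior of the orthant the estimate holds for individual vectors of queue lengths, as we show in the Appendix.

\begin{corollary}\label{cor:local}
If the integer vectors $Q^N$ satisfy $Q^N/N\to q$ with every $q_j>0$, then $N^{-1}\log\pi(Q=Q^N)\to-I(q)$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:ldp} also covers proportional fair bandwidth sharing when each file size distribution is a finite mixture of finite sums of independent exponentials. Make each exponential phase $i$, of mean $m_i$, a queue, and each component of a mixture a route. Give the phases of flow type $j$ the coefficients $A_{lj}m_i$. Proportional fairness on this polytope completes phase $i$ at rate $\sigma_j(Q)Q_i/(m_iQ_j)$, as the bandwidth sharing network does. By contraction and Jensen's inequality, the numbers of flows have rate function $\psi(q)-\sum_jq_j\log\rho_j$, where $\rho_j$ is the load of type $j$. This is the insensitive form considered in \cite{Ma07,JL14}.
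\end{remark}

\subsection{Product Form and Tail Exponents}

For a non-empty set of classes $\mM$, let $\Theta_\mM$ be the set of $\theta\in\bR^\mM$ with
\[
\sum_{k\in\mM}A_{lk}a_k(e^{\theta_k}-1)\le1-a_l,\qquad l\in\mL .
\]

\begin{corollary}\label{cor:prod}
(a) The backlogs $(Q_k/N:k\in\mM)$ satisfy a large deviations principle with rate function $I_\mM(v)=\sup_{\theta\in\Theta_\mM}\theta\cdot v$.

(b) If no pool contains both the queue of a class in $\mM$ and the queue of a class in $\mM'$, then
\[
I_{\mM\cup\mM'}(v,v')=I_\mM(v)+I_{\mM'}(v').
\]

(c) We have $\pi(\sum_{k\in\mM}Q_k\ge n)=e^{-n\theta_\mM+o(n)}$, where
\[
\theta_\mM=\log\Big(1+\min_l\frac{1-a_l}{\sum_{k\in\mM}A_{lk}a_k}\Big).
\]
\end{corollary}

\begin{proof}
By Jensen's inequality, the minimum of $H$ over profiles with class backlogs $v$ is
\[
\sum_j\sum_{k\in j}v_k\log\frac{\sigma_j v_k}{a_kv_j},
\]
where $\sigma$ is evaluated at $(v_j:j\in\mJ)$. This is the maximum of $\sum_kv_k\log(\lambda_k/a_k)$ over class rates $\lambda$ with $(\lambda_j:j\in\mJ)\in\hull$, which is $I_\mK(v)$. The set $\Theta_\mK$ is convex and has $0$ in its interior. By Lagrange duality, minimizing $I_\mK$ over $v_k\ge0$, $k\notin\mM$, amounts to imposing $\theta_k\ge0$ for these classes, and it is then best to take $\theta_k=0$. This gives (a).

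In (b) we have $\Theta_{\mM\cup\mM'}=\Theta_\mM\times\Theta_{\mM'}$. For (c), note that $I_\mM$ is homogeneous, so the exponent is its minimum over $|v|=1$. By the minimax theorem this is $\sup_{\Theta_\mM}\min_k\theta_k=\theta_\mM$.
\end{proof}

Thus $e^{\theta_\mM}$ is the factor by which the traffic in $\mM$ could be increased before some pool saturates. In particular, however long the routes,
\[
\pi(|Q|\ge n)=\rho^{\,n+o(n)} .
\]
For independent set scheduling on a perfect graph, the pools are the cliques \cite{Ch75}. Part (b) then says that non-neighbouring queues are independent on the large deviations scale, as conjectured in \cite[Section IV-C]{Wa14b}.

\subsection{Delay}

Let $W_r$ be the stationary end-to-end delay of a packet on route $r$. Under Store-Forward its mean is $\sum_l\sum_{j\in r}A_{lj}/(1-a_l)$, see \cite[Theorem 2]{Wa14b}. We show that the largest contribution of a single pool controls the tail under the Proportional Scheduler. Put
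\[
\tau_r=\max_l\sum_{j\in r}\frac{A_{lj}}{1-a_l},\qquad \theta_r=\log\Big(1+\frac1{a_r\tau_r}\Big),
\]
and let $v_-<1<v_+$ be the two solutions of $g(v,1)=\theta_rv$.

\begin{corollary}\label{cor:delay}
As $t\to\infty$, every limit point of $-t^{-1}\log\bP(W_r>t)$ lies in $[a_r\theta_rv_-,\,a_r\theta_rv_+]$. Both endpoints are asymptotic to $1/\tau_r$ as $a_r\tau_r\to\infty$.
\end{corollary}

\begin{proof}
Let $\mN$ be the Poisson process of route $r$ arrivals after a typical packet. Packets on a route keep their order, so this packet leaves $\mN(W_r)$ of them behind. Departures and Poisson arrivals see the same distribution, which is that of the stationary route backlog $Q_r$. Although $\mN$ and $W_r$ are dependent, we have, for every $n$,
\begin{align*}
\bP(W_r>t)&\le\pi(Q_r\ge n)+\bP(\mN(t)<n),\\
\bP(W_r>t)&\ge\pi(Q_r\ge n)-\bP(\mN(t)\ge n).
\end{align*}
Take $n=va_rt$, with $v=v_-$ in the first line and $v>v_+$ in the second. The backlog terms have exponent $a_r\theta_rv$ by Corollary \ref{cor:prod}. The Poisson terms have exponent $a_rg(v,1)$, which is the same in the first line and strictly larger in the second. Now let $v\downarrow v_+$. The last claim holds because $v_\pm\to1$ as $\theta_r\to0$.
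\end{proof}

\subsection{How Congestion Forms}\label{sec:path}

Let $\Omega_T(y)$ be the set of flow paths on $[0,T]$ that end at $y$ and whose reversal is a fluid solution of the reversed network.

\begin{theorem}\label{thm:path}
Consider the stationary continuous-time network of Theorem \ref{thm:ldp}. Fix $y\in\mY$ and $T,\delta>0$. For all small $\eta>0$, conditional on $\|X(NT)/N-y\|<\eta$, the path $\omega^N$ is within distance $\delta$ of $\Omega_T(y)$ with probability tending to one.
\end{theorem}

So a backlog forms along the time reversal of a path by which it would drain if all routes were reversed.

\subsection{Slotted Time}\label{sec:slot}

\begin{theorem}\label{thm:slot}
Let $\rho<1$. A slotted network with an asymptotically proportional allocation, whose switches choose independently and each serve at most $K$ packets per slot, has a unique stationary distribution $\pi$. For every closed $\mF\subset\mY$,
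\[
\limsup_{N\to\infty}\frac1N\log\pi(X/N\in\mF)\le-\frac1K\inf_\mF H .
\]
In particular $\pi(|Q|\ge n)\le\rho^{\,n/K+o(n)}$.
\end{theorem}

For networks of single-server stations $K=1$, so the Store-Forward prediction is a valid bound as it stands.

\begin{remark}\label{rem:slot}
The rate function of a slotted network need not be $H$. Take one queue that serves one packet per slot, with arrival rate $a<1$. Its tail exponent is the Cram\'er--Lundberg exponent, the positive root of $a(e^\theta-1)=\theta$. Since $1-a<\log(1/a)$, this root is strictly larger than the exponent $\log(1/a)$ given by $H$. We do not determine the exact slotted rate function, and we do not claim that the factor $K$ is sharp.
\end{remark}

\section{Entropy and the Upper Bound}\label{sec:upper}

This section applies to both models. The next two lemmas are technical, and their proofs are in the Appendix.

\begin{lemma}\label{lem:path}
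The costs $\Lambda$ and $\Lambda^*$ are lower semicontinuous, and the sets $\{\Lambda\le m,\ |Q(0)|\le R\}$ are compact. For every closed set $\mF$ of paths on $[0,T]$,
\begin{multline*}
\limsup_{N\to\infty}\frac1N\log\max_{|Q(x)|\le RN}\bP_x(\omega^N\in\mF)\\
\le-\frac1K\inf\{\Lambda(\omega):\omega\in\mF,\ |Q(0)|\le R\}.
\end{multline*}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $Q_j=Q_j(0)+U_j-D_j\ge0$, where $U_j,D_j$ are absolutely continuous and non-decreasing. Suppose that $\sum_{j:Q_j>0}g(\dot D_j,\sigma_j(Q))$ is integrable. Then $\psi(Q(t))$ is absolutely continuous, with derivative $\sum_{j:Q_j>0}\dot Q_j\log\sigma_j(Q)$.
\end{lemma}

\subsection{The Entropy Balance}

For fluid solutions, the following calculation is the Lyapunov argument of \cite{Br96,BDW17}. We need it for all paths of finite cost.

\begin{proposition}\label{prop:balance}
Every flow path with $\Lambda<\infty$ satisfies
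\begin{equation}\label{balance}
H(y(0))+\Lambda=H(y(T))+\Lambda^* .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{fifo}, the integral for class $k\in j$ in \eqref{H} is the integral of the bounded function $G_k'\log(G_k'/a_k)$ from $D_j(t)$ to $Q_j(0)+U_j(t)$. It is therefore absolutely continuous in $t$. The values of $G_k'$ at the two endpoints are $\dot D_k/\dot D_j$ and $\dot U_k/\dot U_j$, for almost every time at which the denominator is positive. So the derivative is
\[
\dot U_k\log\frac{\dot U_k}{a_k\dot U_j}-\dot D_k\log\frac{\dot D_k}{a_k\dot D_j}.
\]
Sum over classes. The terms $\dot U_k\log(\dot U_k/a_k)-\dot D_k\log(\dot D_k/a_k)$ telescope along each route. Also $\dot U_j=\dot D_j$ almost everywhere on $\{Q_j=0\}$. With Lemma \ref{lem:chain} we obtain
\begin{multline}\label{Hdot}
\frac{d}{dt}H(y(t))=\sum_r\big[g(\dot E_r,a_r)-g(\dot F_r,a_r)\big]\\
+\sum_{j:Q_j>0}\big[g(\dot D_j,\sigma_j(Q))-g(\dot U_j,\sigma_j(Q))\big].
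\end{multline}
The linear parts of $g$ cancel here because $\sum_r(\dot E_r-\dot F_r)=\sum_j(\dot U_j-\dot D_j)$. Empty queues make the same finite contribution to $\Lambda$ and to $\Lambda^*$, so integration gives \eqref{balance}.
\end{proof}

In particular, a flow path from the empty profile to $y$ costs at least $H(y)$. We next show that it is expensive to avoid the empty profile for long.

\begin{proposition}\label{prop:drain}
There is a constant $\kappa_0$ such that every flow path on $[0,T]$ with $T\ge\kappa_0(|Q(0)|+\Lambda)$ visits the empty profile.
\end{proposition}

\begin{proof}
Choose $T_1$ with $T_1a_j(1/\rho-1)>1$ for every $j$. Let $\delta$ be the infimum of $\Lambda+\Lambda^*$ over flow paths on $[0,T_1]$ with $|Q(0)|=1$. We claim that $\delta>0$.

Otherwise, by Lemma \ref{lem:path}, some such path has $\Lambda=\Lambda^*=0$. Then $\dot E_r=a_r$ and $\dot U_j=\dot S_j=\dot D_j$, so $Q$ is constant. By \eqref{foc} with $s_j=a_j/\rho$, some non-empty queue has $\sigma_j(Q)\ge a_j/\rho$, whence $D_j(T_1)\ge T_1a_j/\rho$. But conservation of fluid gives $D_j(T_1)\le1+T_1a_j$, a contradiction.

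By scaling, an interval of length $T_1|Q(t)|$ starting at time $t$ contributes at least $\delta|Q(t)|$ to $\Lambda+\Lambda^*$. A path that avoids the empty profile can be cut into finitely many such intervals and one shorter one. Hence
\[
\Lambda+\Lambda^*\ge\frac{\delta}{T_1}\Big(T-T_1\max_t|Q(t)|\Big).
\]
By \eqref{Hsize} and \eqref{balance}, both $\Lambda^*$ and $\max_t|Q(t)|$ are at most a constant times $|Q(0)|+\Lambda$. The same is therefore true of $T$.
\end{proof}

\subsection{The Stationary Upper Bound}

\begin{proposition}\label{prop:upper}
The chain has a unique stationary distribution. For the stationary process, any $T\ge0$ and any closed set $\mF$ of paths on $[0,T]$,
\[
\limsup_{N\to\infty}\frac1N\log\bP(\omega^N\in\mF)\le-\frac1K\inf_\mF\{H(y(0))+\Lambda\}.
\]
\end{proposition}

\begin{proof}
Fix an integer $T_0\ge2\kappa_0$. Consider a flow path on $[0,T_0]$ with $|Q(0)|\le1$ and $|Q(T_0)|\ge1/4$. Either it costs more than $1$, or it visits the empty profile and so costs at least $\frac14\log(1/\rho)$. By Lemma \ref{lem:path} there is $c>0$ such that, when $n=|Q(x)|$ is large,
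\[
\bP_x(|Q(T_0n)|\ge n/4)\le e^{-cn}.
\]
Moreover $|Q(T_0n)|$ is at most $n$ plus a Poisson variable of mean $O(n)$. By the Cauchy--Schwarz inequality, for a small $\theta>0$ and all large $n$,
\[
\bE_x e^{\theta|Q(T_0n)|}\le e^{\theta n/4}+1\le e^{\theta n/2}.
\]
Put $t_0=0$ and $t_{i+1}=t_i+T_0|Q(t_i)|$. Then $\exp\{\theta|Q(t_i)|+\theta t_i/(2T_0)\}$ is a supermartingale until the sampled chain enters a certain finite set. The return time to this set thus has an exponential moment. Since the empty state is always reachable, there is a unique stationary distribution. During an excursion from the finite set, $|Q|$ is at most a constant plus the number of arrivals in the excursion. The cycle formula for $\pi$ then gives $c'>0$ with $\pi(|Q|>n)\le e^{-c'n}$ for large $n$.

Now let $0<m<\inf_\mF\{H(y(0))+\Lambda\}$. Take $R=m/c'$ and an integer $T'\ge\kappa_0(R+m)$, and observe the stationary process on the scaled interval $[-T',T]$. The probability of starting with more than $RN$ packets is at most $e^{-mN}$. Consider a flow path on $[-T',T]$ that starts with $|Q|\le R$ and whose part on $[0,T]$ lies in $\mF$. If its cost were below $m$, it would visit the empty profile in $[-T',0]$. It would then pay at least $H(y(0))$ before time $0$, and more than $m$ in total. So its cost is at least $m$, and Lemma \ref{lem:path} completes the proof.
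\end{proof}

The case $T=0$ proves Theorem \ref{thm:slot} and the upper bound in Theorem \ref{thm:ldp}.

\section{The Lower Bound}\label{sec:lower}

We now work in continuous time. Define
\[
\hat H(y)=\sup_{\eta>0}\limsup_{N\to\infty}-\frac1N\log\pi(\|X/N-y\|<\eta).
\]
This function is lower semicontinuous and vanishes at the empty profile. We must prove $\hat H\le H$. We first identify linear paths that the network can be made to follow. We then join such paths into a nearly optimal one.

\subsection{Traceable Steps}

A \emph{step} is a flow path on an interval $[0,h]$ with constant rates $\dot E_r=e_r$ and $\dot D_k=d_k$. Let $Z$ be the set of queues that are empty throughout the step, and $P$ the set of all others. Queue lengths are linear, so a queue that is non-empty at time $0$ is non-empty on $[0,h)$. The step is \emph{traceable} if one of the following holds.

\begin{description}
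\item[T1.] Every queue in $P$ is non-empty at time $0$. Moreover, for each $t\in[0,h)$ and each pool $l$ containing a queue $j\in Z$ with $d_j>0$,
\begin{equation}\label{margin}
\sum_{j\in P}A_{lj}\sigma_j(Q(t))+\sum_{j\in Z}A_{lj}d_j<1 .
\end{equation}
\item[T2.] Every queue with $d_j>0$ is non-empty at time $0$.
\end{description}

\begin{proposition}\label{prop:trace}
A traceable step of cost $\Lambda$ satisfies $\hat H(y(h))\le\hat H(y(0))+\Lambda$.
\end{proposition}

\begin{proof}
Fix $t_1<h$ and states with $x^N/N\to y(0)$. Modify the chain so that route $r$ has arrival rate $e_r$ and each non-empty queue $j\in P$ is served at rate $d_j$. The queues in $Z$ keep their rates $s_j(x)$.

The scaled paths of the modified chain are tight. By the law of large numbers and \eqref{AP}, each limit is Lipschitz, obeys \eqref{fifo} and has $\dot E_r=e_r$. A non-empty queue has $\dot D_j=d_j$ if $j\in P$, and $\dot D_j=\sigma_j(Q)$ if $j\in Z$. A queue in $P$ with $d_j=0$ has no departures. We show that every such limit coincides with the step on $[0,t_1]$. It suffices to show that agreement up to a time $t_0<t_1$ extends a little beyond $t_0$.

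For a short time after $t_0$, the queues in $P$ release only fluid that they held at time $t_0$. Their class departures therefore agree with the step. Call a maximal run of consecutive queues of a route inside $Z$ a \emph{stretch}. Each stretch starts empty and is fed at a constant rate, equal to the common value of $d_k$ along it. If $Z$ stays empty, then all flows agree with the step, and by \eqref{fifo} so do the profiles. A stretch fed at rate zero does stay empty, which settles case T2.

In case T1, let $Q$ denote the queue lengths of the limit. Let $Q^\circ$ be $Q$ with its $Z$ coordinates set to zero, and put
\[
\sigma=\sigma(Q),\quad\sigma^\circ=\sigma(Q^\circ),\quad\Delta=|\sigma_P-\sigma_P^\circ| .
\]
Near $t_0$ the queues in $P$ are bounded away from zero. By \eqref{margin} and continuity, there are $c,c'>0$ such that, near $t_0$,
\begin{equation}\label{twopoints}
\big(\sigma_P^\circ,(1+c)d_Z\big)\in\hull,\quad
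\Big(\sigma_P^\circ,\frac{\sigma_Z}{1+c'\Delta}\Big)\in\hull .
\end{equation}
For the second point, note that $\sigma_Z$ is supported on queues with $d_j>0$. In each pool containing such a queue, the capacity left by $\sigma_P^\circ$ is bounded below, and differs by $O(\Delta)$ from that left by $\sigma_P$.

Apply \eqref{foc} at $Q$ with the second point of \eqref{twopoints}, and at $Q^\circ$ with the point $\sigma$. Adding the two inequalities gives
\[
\sum_{j\in P}Q_j\frac{(\sigma_j-\sigma_j^\circ)^2}{\sigma_j\sigma_j^\circ}\le c'\Delta\,|Q_Z| .
\]
Hence $\Delta=O(|Q_Z|)$. Now set
\[
V=\psi(Q)-\psi(Q^\circ)+\sum_k\int_0^\infty\Gamma_k'\log\frac{\Gamma_k'}{d_k}\,du,
\]
where the sum is over classes in $Z$ with $d_k>0$. The first point of \eqref{twopoints} and Jensen's inequality give $V\ge|Q_Z|\log(1+c)$.

By Lemma \ref{lem:chain}, $V$ is absolutely continuous. Repeat the calculation of \eqref{Hdot} for the queues in $Z$, with stretches as routes and with $d_k$ in place of $a_k$. The terms with a positive sign vanish, since stretches are fed at exactly these rates and non-empty queues are served at rate $\sigma_j$. Discarding the negative terms leaves only the contribution of $P$:
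\[
\dot V\le\sum_{j\in P}\dot Q_j\log\frac{\sigma_j}{\sigma_j^\circ}=O(\Delta)=O(V).
\]
As $V(t_0)=0$, Gronwall's inequality shows that $Z$ stays empty. So the modified chain converges in probability to the step on $[0,t_1]$.

Switch the modification off when the path leaves a small fixed neighbourhood of the step. Inside that neighbourhood the rates $s_j(x)$ with $j\in P$ and $d_j>0$ are bounded below for large $N$, by \eqref{minrate} and \eqref{AP}. The relative entropy of the modified law with respect to the original one, divided by $N$, therefore converges to
\[
\int_0^{t_1}\Big[\sum_rg(e_r,a_r)+\sum_{j\in P}g(d_j,\sigma_j(Q(t)))\Big]dt\le\Lambda .
\]
By the entropy inequality, any event of modified probability tending to one has original probability at least $e^{-N\Lambda-o(N)}$.

The starting states were arbitrary, and the argument applies along any subsequence. So for each $\eta>0$ there is $\eta'>0$ such that, for large $N$ and all $x$ with $\|x/N-y(0)\|<\eta'$,
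\[
\bP_x(\|X(Nt_1)/N-y(t_1)\|<\eta)\ge e^{-N(\Lambda+\eta)} .
\]
Stationarity gives $\hat H(y(t_1))\le\hat H(y(0))+\Lambda$. Let $t_1\uparrow h$ and use lower semicontinuity.
\end{proof}

\subsection{Approximate Fluid Solutions}

A profile is \emph{layered} if each queue consists of finitely many layers, in each of which the mix of classes is constant. Steps take layered profiles to layered profiles. The following result will be applied to the reversed network.

\begin{proposition}\label{prop:scheme}
Let $y$ be layered and let $T,\epsilon>0$. There is a flow path from $y$, of duration at least $T$ and cost at most $(2|\mJ|T+1)\epsilon$, made of finitely many steps whose reversals are traceable.
\end{proposition}

\begin{proof}
We use regular steps, of total duration $T$, and flushes. External fluid will arrive only during regular steps, at the rates $a_r$. So the total content never exceeds $R=|Q(0)|+T\sum_ra_r$.

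\emph{Regular steps.} Start from a layered profile with queue lengths $q$. Let $B$ be its set of non-empty queues and $Z_0=\mJ\setminus B$. For $j\in B$, put $s_j=\sigma_j(q)$ and serve the front layer at total rate $d_j=(s_j-\epsilon)^+$. Put $b_l=1-\sum_{j\in B}A_{lj}s_j$.

For the classes in $Z_0$, let $\lambda_k$ be the inflow rate, which is either $a_r$ or the departure rate of the preceding class. We choose $s_{Z_0}$ and the departure rates so that, for $k\in j\in Z_0$,
\begin{gather*}
d_k=\frac{\lambda_k}{\lambda_j}\min\{\lambda_j,(s_j-\epsilon)^+\},\\
z_j=\big(\lambda_j-(s_j-\epsilon)^+\big)^+,\qquad s_{Z_0}\in M(z,b).
\end{gather*}
The first right-hand side is continuous if it is read as zero when $\lambda_j=0$, and it lies in $[0,s_{\max}]$. By Lemma \ref{lem:pf}(a) and Kakutani's fixed point theorem, a solution exists.

With these rates, queue $j\in Z_0$ has length $z_jt$ and a constant mix of classes. Equations \eqref{fifo} hold until a front layer in $B$ is exhausted. The set $P$ of this step is $B\cup\{j:z_j>0\}$. We have $s\in\hull$, with $d_j=(s_j-\epsilon)^+$ on $P$ and $d_j\le(s_j-\epsilon)^+$ on $Z$.

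Choose $\epsilon'\in(0,\epsilon]$ so that $\epsilon'\sum_iA_{li}<\epsilon A_{lj}$ whenever $A_{lj}>0$. We claim that for each $m>0$ there is $h(m)\in(0,m/(2s_{\max})]$ such that, if $q_j\ge m$ on $B$, then
\begin{equation}\label{close}
|\sigma_j(Q(t))-s_j|\le\epsilon',\qquad j\in P,\quad 0<t\le h(m),
\end{equation}
for as long as the step lasts. For $j\in B$ the difference can be made as small as we wish, because all rates are bounded and $\sigma_j$ is uniformly continuous on $\{q_j\ge m/2,\ |q|\le R\}$. The capacities left to $Z_0$ then stay as close as we wish to $b$. For the other queues in $P$, \eqref{close} follows from \eqref{consistent} and Lemma \ref{lem:pf}(b), since $M(tz,\cdot)=M(z,\cdot)$.

By \eqref{close} and the choice of $\epsilon'$, inequality \eqref{margin} holds at all positive times of the step. So $\dot S=(\sigma_P(Q(t)),d_Z)$ satisfies \eqref{service}. All of $P$ is non-empty at the end of the step, so its reversal satisfies T1. On $P$ we have $d_j\le\sigma_j\le d_j+2\epsilon$, and $g(u,v)\le v-u$ when $u\le v$. The cost per unit time is thus at most $2|\mJ|\epsilon$.

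\emph{Flushes.} To flush a set of queues, take its members in cyclic order and empty each at unit rate, one layer per step. Meanwhile stop all other departures and all external arrivals, and set $\dot S=\sigma(Q)$. Each cycle moves all fluid remaining in the set forward by at least one hop, so $|\mJ|$ cycles empty the set. In each of these steps, any queue that receives fluid is non-empty at the end. Hence the reversal satisfies T2.

By \eqref{minrate}, emptying a queue of length $v$ costs at most $\int_0^v(c+\log(R/u))\,du$, for a constant $c$. So the cost of flushing queues of length at most $\zeta$ tends to zero with $\zeta$, uniformly in the profile.

\emph{Finitely many steps suffice.} Regular steps could shrink to zero as queues empty, and the flushes prevent this. We prove the following statement by downward induction on the size of a set $B\subset\mJ$. Suppose that the current layered profile has $Q_j\ge m$ for $j\in B$, and let $\tau\le m/(2s_{\max})$ and $\eta>0$. Then there is a finite sequence of regular steps of total duration $\tau$, together with flushes outside $B$ of total cost at most $\eta$.

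During such a sequence, the queues in $B$ keep length at least $m/2$ and release only fluid from their initial layers. Let $n_1$ be the number of these layers plus $\lceil\tau/h(m/2)\rceil+1$. Choose $\zeta\in(0,m/2]$ so that flushing queues of length at most $\zeta$ costs at most $\eta/(2n_1)$. Put $\tau'=\zeta/(2s_{\max})$ and $n_2=\lceil\tau/\tau'\rceil$. Repeat the following until the regular steps have total duration $\tau$, shortening the last operation if necessary.

\begin{enumerate}
\item If every queue outside $B$ has length at most $\zeta$, flush all of them. Then take one regular step, ending after time $h(m/2)$ or when a layer in $B$ is exhausted, whichever comes first.
\item Otherwise, add to $B$ a queue longer than $\zeta$ and apply the induction hypothesis to this larger set, with $\zeta$, $\tau'$ and $\eta/(2n_2)$ in place of $m$, $\tau$ and $\eta$.
\end{enumerate}

The first case occurs at most $n_1$ times and the second at most $n_2$ times, so the flushes cost at most $\eta$. When $B=\mJ$ the second case never occurs, which starts the induction. The proposition is the case $B=\emptyset$, $m=2s_{\max}T$, $\tau=T$ and $\eta=\epsilon$.
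\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
It remains to show $\hat H\le H$. Let $y$ be layered. Let $\kappa_0$ be the constant of Proposition \ref{prop:drain} for the reversed network, and put $T=\kappa_0(|Q|+1)$. Apply Proposition \ref{prop:scheme} to the reversed network, starting from $y$ read from back to front. For any $\eta\in(0,1)$ we obtain a path of duration at least $T$ and cost at most $\eta$. By Proposition \ref{prop:drain} it visits the empty profile. The first visit is at an endpoint of a step, by linearity. Stop the path there and reverse it.

The result is a finite sequence of traceable steps of the original network, leading from the empty profile to $y$. By Proposition \ref{prop:balance} for the reversed network, its cost is at most $H(y)+\eta$. Proposition \ref{prop:trace} now gives $\hat H(y)\le H(y)+\eta$, and $\eta$ is arbitrary.

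A general profile $y$ is the limit of its piecewise linear interpolations $y_n$, which are layered. By Jensen's inequality $H(y_n)\le H(y)$. Lower semicontinuity gives $\hat H(y)\le\liminf_n\hat H(y_n)\le H(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Let $\mF_\eta$ be the closed set of paths that have $\|y(T)-y\|\le\eta$ and are at distance at least $\delta$ from $\Omega_T(y)$. The function $H(y(0))+\Lambda$ has compact level sets. Where it is finite on $\mF_0$, it equals $H(y)+\Lambda^*$ by \eqref{balance}, and $\Lambda^*>0$ there. So its infimum over $\mF_0$ exceeds $H(y)$, and by compactness so does its infimum over $\mF_\eta$ for small $\eta$. By Proposition \ref{prop:upper}, $\bP(\omega^N\in\mF_\eta)$ decays with an exponent larger than $H(y)$. By Theorem \ref{thm:ldp}, the conditioning event has probability at least $e^{-NH(y)-o(N)}$.
\end{proof}

\appendix

\section{Additional Proofs}

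We prove the three lemmas and Corollary \ref{cor:local}.

\begin{proof}[Proof of Lemma \ref{lem:pf}]
(a) The objective is concave and upper semicontinuous on a compact convex set, so $M(z,b)$ is non-empty and convex. By strict concavity its elements agree wherever $z_j>0$. Suppose that $z^n\to z$ and $s^n\to s$, with $s^n\in M(z^n,b)$. For any $u\in C_Z(b)$ that is positive on the unblocked coordinates, summing over those coordinates gives
\[
\sum z_j\log u_j\le\limsup_n\sum z_j^n\log s_j^n\le\sum_{z_j>0}z_j\log s_j .
\]
Such $u$ approach the optimal value, so $s\in M(z,b)$. Applied along subsequences, the same inequalities show that the optimal values converge. This gives the continuity of $\psi$ and $\sigma_j$. On an open face, $\log\sigma$ is a continuous subgradient of the convex function $\psi$, and hence is its gradient.

(b) We use the cone decomposition of Cook, Gerards, Schrijver and Tardos \cite{CGST86}. We may delete the coordinates with $z_j=0$. Let $w=b-As$ and $w'=b'-As'$, where $A$ is restricted to the remaining columns. The vector $(s'-s,w'-w,b'-b)$ lies in the subspace $\{(e,f,p):Ae+f=p\}$. The vectors of this subspace whose coordinates are zero or have the same signs as ours form a polyhedral cone. Only finitely many such cones arise, and we fix a finite set of generators for each. Write our vector as a sum of positive multiples of non-zero generators.

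Suppose that one term has the form $(e,f,0)$. Since signs agree, $s+e\in C_Z(b)$ and $s'-e\in C_Z(b')$. So $e$ vanishes on coordinates blocked under $b$ or $b'$. For all other coordinates, concavity gives
\[
\log(s_j+e_j)+\log(s_j'-e_j)\ge\log s_j+\log s_j' .
\]
Thus $s+e$ and $s'-e$ are again maximizers. This forces $e=0$ and $f=0$, a contradiction. Every term therefore has $p\ne0$, and so satisfies $|e|\le\kappa|p|$ for a constant $\kappa$ depending only on $A$. There is no cancellation between terms, so $|s'-s|\le\kappa|b'-b|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
This is the standard exponential martingale bound; compare \cite{DEW91}. For step functions $\theta_r,\theta_j$ on $[0,T]$, put
\begin{multline*}
\Lambda_\theta=\sum_r\int\big(\theta_r\,dE_r-(e^{\theta_r}-1)a_r\,dt\big)\\
+\sum_j\int\big(\theta_j\,dD_j-(e^{\theta_j}-1)\,dS_j\big).
\end{multline*}
This is a continuous function of the path. On flow paths, its supremum over $\theta$ is $\Lambda$, and $\Lambda^*$ has the same kind of representation.

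The functions $G_k$ are $1$-Lipschitz, so \eqref{fifo} passes to uniform limits. So does \eqref{service}, by Lemma \ref{lem:pf}(a). Flow paths thus form a closed set, and both costs are lower semicontinuous. A bound on $\Lambda$ makes $\dot E$ and $\dot D$ uniformly integrable, which gives compactness. In the same way, \eqref{AP} shows that every continuous limit of scaled sample paths is a flow path. Any other continuous path has a neighbourhood of probability zero for large $N$.

In continuous time, $e^{N\Lambda_\theta(\omega^N)}$ has mean at most one. In slotted time, suppose that a switch serves $\nu_j$ packets from its queue $j$, with $\sum_j\nu_j\le K$. By convexity,
\[
\exp\Big(\sum_j\frac{\theta_j\nu_j}K\Big)\le1+\sum_j\frac{\nu_j}K(e^{\theta_j}-1).
\]
The conditional mean of the right-hand side is at most $\exp\{K^{-1}\sum_js_j(x)(e^{\theta_j}-1)\}$. For the arrivals we use $e^{\theta/K}-1\le(e^\theta-1)/K$. By conditional independence, $e^{N\Lambda_\theta(\omega^N)/K}$ has mean at most one, once the breakpoints of $\theta$ are rounded to multiples of $1/N$. The rounding is negligible near a continuous path.

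Markov's inequality now gives the local upper bound $\Lambda/K$ around every continuous path. The number of events is dominated by a Poisson process, plus a constant per slot in slotted time. This gives exponential tightness with continuous limits, uniformly over $|Q(x)|\le RN$. A finite cover yields the bound for closed sets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $f(t)=\psi(Q(t))$, which is continuous. The time interval is a countable union of the closed sets
\[
\{t:\ Q_j(t)\ge1/n\text{ for }j\in B,\ \ Q_j(t)=0\text{ for }j\notin B\}.
\]
By Lemma \ref{lem:pf}(a), $f$ is absolutely continuous on each of them. Its approximate derivative is almost everywhere $f_1=\sum_{j:Q_j>0}\dot Q_j\log\sigma_j(Q)$.

We use the following classical fact \cite[Chapter VII, \S6]{Saks}. A continuous function that is absolutely continuous on each of countably many sets covering an interval, and whose approximate derivative is non-negative almost everywhere, is non-decreasing.

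Since $\sigma_j\le s_{\max}$ and $-u\log v\le g(u,v)+1$, the function $f_1$ is bounded above by an integrable function $f_2$. Hence $\int_0^tf_2-f(t)$ is non-decreasing, and so $f_1$ is integrable. Applying the same fact to $\pm(f(t)-\int_0^tf_1)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
The upper bound follows from Theorem \ref{thm:ldp}. For the lower bound, let $y$ be the profile with lengths $q$ and constant mix $a_k/a_j$, so that $H(y)=I(q)$. Take a small $\eta>0$, put $\beta=\sqrt\eta$, and start from any state with $\|x/N-y\|<\eta$. Admit $\lceil\beta Na_r\rceil$ packets on each route. Then repeatedly serve one packet from any queue that is longer than its target $Q_j^N$.

Let $\alpha_j$ be the external arrival rate at queue $j$, and $\Pi_{ji}$ the fraction of the flow $a_i$ that goes next to queue $j$. An exit can be reached from every queue, so $(\mathrm{Id}-\Pi)^{-1}$ exists and is non-negative. It maps $\alpha$ to $a=(a_j:j\in\mJ)$. Let $n_j$ count the services at queue $j$. While $n\le Nq/2$, the queue lengths are
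\[
Q^N+\beta N\alpha-(\mathrm{Id}-\Pi)n+O(\eta N).
\]
They never fall below $Q^N-O(\eta N)$, so $n\le\beta Na+O(\eta N)$. For small $\eta$ this stays below $Nq/2$, and the procedure stops after $O(\beta N)$ moves. At that point no queue exceeds its target, so $n\ge\beta Na-O(\eta N)>0$. Every queue has therefore been served, and so is exactly at its target.

Uniformize the chain so that it stays put with probability at least $1/2$ at each transition. This preserves $\pi$. All queues have length of order $N$ during the procedure, so by \eqref{minrate} and \eqref{AP} each move has probability bounded below. Padding with idle transitions to a common length $O(\beta N)$ gives
\[
\pi(Q=Q^N)\ge e^{-O(\beta N)}\,\pi(\|X/N-y\|<\eta).
\]
Apply Theorem \ref{thm:ldp} and let $\eta\to0$.
\end{proof}

\end{document}
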